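\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\MC}[1]{\mathcal{#1}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Lip}{Lip}

\title{Coordinate-free feature attribution for signals and images: a Shapley-based dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Shapley attribution when the input of a predictor is a function on a compact manifold, and ask that the explanation be independent of the coordinates used on that manifold. We prove that a rule with this property, satisfying efficiency, dummy and additivity for all Lipschitz predictors, exists if and only if the manifold has dimension one. For time signals, the rule is a limit of SHAP values on a scale-invariant random segmentation, and it extends the Aumann--Shapley formula. For images, the axioms are contradictory even if only area-preserving deformations of a small disc are allowed. We also classify the positive attribution rules for smooth temporal models that are invariant under time warping. They correspond bijectively to an explicit convex set of probability measures on the unit square, and each extends to all Lipschitz predictors. For periodic signals, only the Aumann--Shapley formula remains. This settles, in continuous time, a problem on dynamic SHAP values raised by Biccari et al.
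\end{abstract}

\maketitle

\section{Introduction and motivations}

SHAP \cite{LL} owes its standing to a theorem: for finitely many features, exactly one attribution rule satisfies efficiency, symmetry, dummy and additivity \cite{Sh}. Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{B} showed that this remains true for several outputs, and that the rule then treats each output separately. They left open the definition of \emph{dynamic SHAP values} for time-dependent predictors such as recurrent networks \cite[Section 4, Problem 4]{B}.

The input of such a predictor is a function of time, so its features form a continuum. The same is true of images and physical fields. These features have no intrinsic names, and we refer to them through a clock or a system of coordinates. Shapley's symmetry axiom says that names must not matter. Here it says that a smooth change of coordinates must carry the explanation along with it.

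We ask on which domains this requirement is compatible with the other axioms, and which rules it allows.

\medskip
\noindent\textbf{Main result (informal).}
\emph{A coordinate-free Shapley value for all Lipschitz predictors exists for signals of one variable. It does not exist for signals of two or more variables. On smooth temporal models, the positive rules are exactly certain averages of the sensitivity at time $t$, evaluated when the past is revealed to a degree $p$ and the future to a degree $q$. The only constraint on the law of $(p,q)$ is that a uniform point between $p$ and $q$ be uniform on $[0,1]$.}

\subsection{Mathematical origins: values for a continuum of players}

Aumann and Shapley \cite{AS} developed the theory of values for non-atomic games. On smooth games their value is the diagonal formula, which underlies Integrated Gradients \cite{STY}. For such games it is also the limit of the Shapley values of fine partitions \cite{Ka,AS}.

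Without smoothness the limit can depend on the partitions. The classical example is the minimum of three averages over disjoint windows, which is a small ReLU network. Its limiting Shapley values depend on the relative numbers of cells in the windows \cite[Section 19]{AS}, \cite{Ha}. Thus SHAP on a uniform time grid depends on the clock, however fine the grid.

Mertens \cite{Me} and Neyman \cite{Ne01} used the Cauchy distribution to construct invariant values on large spaces of non-smooth games. Neyman's space contains every Lipschitz function of finitely many linear measurements. Neither construction covers all Lipschitz games; see the survey \cite{Ne02}.

\subsection{The result in context: comparison with related work}

In machine learning, Delicado and Pach\'on-Garc\'ia \cite{DP} apply the partition approach to functional data, and Stiller et al.\ \cite{Op} apply it to neural operators. The latter work obtains independence of the grid from smoothness of the game.

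Symmetry under a subgroup of all relabellings was studied by Ruckle \cite{Ru} and by Monderer and Ruckle \cite{MR}. For a locally finite group, and more generally an amenable one, a symmetric rule can be obtained by averaging. Diffeomorphism groups contain free groups in every dimension, so this method does not apply to them. Haimanko \cite{Hai} described the values that are symmetric within types of players as mixtures of path values. Our classification concerns instead the symmetries that preserve an order. Its closest relative is the description by Jacka and Warren \cite{JW} of the random orders of the integers that are invariant under increasing relabellings.

Several of our tools come from elsewhere. Random orders and limits along partitions are standard in value theory \cite{We,NT}. Our segmentation is Mandelbrot's random cutout \cite{Ma}, and its intensity has the same scaling as the Cauchy law used in \cite{Me}. The near invariance of this intensity under diffeomorphisms is known from the study of circle actions, see Navas \cite{Na}, and quasi-invariant Poisson measures are treated by Neretin \cite{Ner}. The negative result uses the H-measures of Tartar \cite{Ta} and G\'erard \cite{Ge}, together with a Lipschitz analogue of a theorem of Willis on invariant functionals \cite{Wi}. As in von Neumann's planar paradox \cite{vN}, the obstruction comes from shears.

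\subsection{Paper's contributions}

\begin{itemize}
\item[(C1)] In dimension one, we construct a coordinate-free Shapley operator on all Lipschitz games that extends the diagonal formula (Theorem \ref{thm:main}(a)). It is a limit of explicit operators whose dependence on the clock is $O(\delta)$ (Proposition \ref{prop:rate}).
\item[(C2)] In higher dimension, we prove that no such operator exists, without assuming positivity or continuity (Theorem \ref{thm:main}(b)).
\item[(C3)] We classify the positive dynamic SHAP values on smooth games, and extend each of them to all Lipschitz games (Theorem \ref{thm:class}).
\item[(C4)] We deduce that, on a time interval, the output separation of \cite{B} holds with positivity and fails without it (Corollary \ref{cor:outputs}).
\end{itemize}

\subsection{Paper's organization}

Section \ref{sec:theory} gives the definitions and results, with sketches of the proofs. Section \ref{sec:examples} treats recurrent models, and Section \ref{sec:conclusion} discusses limitations and open problems. The complete proofs are in Appendices \ref{app:A} and \ref{app:B}.

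\section{SHAP values for a continuum of features}\label{sec:theory}

\subsection{Lipschitz and smooth games}

Let $M$ be a compact connected smooth manifold of dimension $d\ge1$, possibly with boundary. Let $\lambda$ be a probability measure on $M$ with a smooth positive density. If $d=1$, we may take $M=[0,1]$ or $M=\T=\R/\mathbb Z$, with Lebesgue measure. Coalitions are Borel subsets of $M$, and $|\cdot|$ is the maximum norm on $\R^m$.

\begin{definition}
A \textbf{Lipschitz game} is a map $v$ from coalitions to $\R^m$ with $v(\varnothing)=0$ and
\[
|v(S)-v(T)|\le L\,\lambda(S\triangle T)\quad\text{for all }S,T.
\]
The least such $L$ is denoted by $\|v\|_\Delta$, and the space of these games by $\MC L^m$.
\end{definition}

For example, let $f$ be a predictor that is Lipschitz for the $L^1$ norm of its input. Let $x$ be a bounded input and $X$ a uniformly bounded random background. Then the interventional SHAP game
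\begin{equation}\label{eq:vf}
v_f(S)=\E f(x\mathbf 1_S+X\mathbf 1_{M\setminus S})-\E f(X)
\end{equation}
belongs to $\MC L^m$. Conversely, McShane's extension theorem shows that every Lipschitz game arises in this way, with $x=1$ and $X=0$.

Let $\MC H=\{h\in L^\infty(M):0\le h\le1\}$ be the set of \emph{masks}. It is compact and metrizable in the weak$^*$ topology.

\begin{definition}
A Lipschitz game is \textbf{smooth} if it extends from indicator functions to a map $v:\MC H\to\R^m$ such that
\begin{equation}\label{eq:smooth}
v(h')-v(h)=\int_0^1\!\!\int_M Dv\big(t,h+s(h'-h)\big)\,(h'-h)(t)\,d\lambda(t)\,ds
\end{equation}
for all $h,h'\in\MC H$, where $Dv:M\times\MC H\to\R^m$ is bounded, Borel in $t$ and continuous in $h$. The space of smooth games is denoted by $\MC S^m$.
\end{definition}

This class contains the $C^1$ functions of finitely many bounded linear measurements, and the recurrent models of Section \ref{sec:examples}. See \cite{Mi} for a closely related class.

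\subsection{Shapley axioms in the continuous setting}

Let $\Diff(M)$ be the group of smooth diffeomorphisms of $M$. For $d=1$, let $\Diff_+(M)$ be the orientation-preserving subgroup. A diffeomorphism $g$ acts on games by $(gv)(S)=v(g^{-1}S)$, and this action preserves $\MC L^m$ and $\MC S^m$. If the predictor, the input and the background in \eqref{eq:vf} are all rewritten in new coordinates, then $v_f$ becomes $gv_f$.

\begin{definition}\label{def:op}
Let $G$ be a subgroup of $\Diff(M)$. A \textbf{$G$-Shapley operator} on $\MC L^m$ or $\MC S^m$ assigns to each game $v$ in that space a finitely additive $\R^m$-valued set function $\Phi(v)$, subject to the following axioms.
\begin{itemize}
\item[(i)] \textbf{Efficiency.} $\Phi(v)(M)=v(M)$.
\item[(ii)] \textbf{Symmetry.} $\Phi(gv)(gA)=\Phi(v)(A)$ for all $g\in G$ and all coalitions $A$.
\item[(iii)] \textbf{Dummy.} If $v(S)=v(S\setminus N)$ for all $S$, then $\Phi(v)(N)=0$.
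\item[(iv)] \textbf{Additivity.} $\Phi$ is linear.
\end{itemize}
The operator is \textbf{positive} if $\Phi(v)\ge0$ whenever $v$ is monotone, both understood in every coordinate.
\end{definition}

On smooth games, the axioms are met in every dimension by the diagonal formula of \cite{AS},
\begin{equation}\label{eq:diag}
\Phi(v)(A)=\int_A\int_0^1 Dv(t,p\mathbf 1_M)\,dp\,d\lambda(t).
\end{equation}
On Lipschitz games the answer depends on the dimension.

\begin{theorem}[Dimension dichotomy]\label{thm:main}
For every $m\ge1$, a $\Diff(M)$-Shapley operator on $\MC L^m$ exists if and only if $d=1$. More precisely:
\begin{itemize}
\item[(a)] If $d=1$, there is a positive $\Diff(M)$-Shapley operator on $\MC L^m$ that is given by \eqref{eq:diag} on $\MC S^m$ and satisfies
\begin{equation}\label{eq:stable}
|\Phi(v)(A)|\le\|v\|_\Delta\,\lambda(A).
\end{equation}
\item[(b)] Let $d\ge2$ and let $\Omega\subset M$ be a nonempty open set. Let $G_\Omega$ be the group of $\lambda$-preserving diffeomorphisms with compact support in $\Omega$. Then there is no $G_\Omega$-Shapley operator on $\MC L^m$.
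\end{itemize}
\end{theorem}

On $[0,1]$, the four axioms alone are easy to satisfy: reveal the input chronologically, then in reverse, and average. That rule disagrees with \eqref{eq:diag} and has no counterpart on the circle. Part (a) needs a different construction, which we now describe.

Let $d=1$. On the set of open arcs $(a,a+r)\subset M$ with $0<r<1$, consider the measure
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{da\,dr}{r^2}.
\end{equation}
For $0<\delta<1$, take a Poisson process of arcs with intensity $\delta\Lambda$, and let $O_\delta$ be their union. The connected components of $O_\delta$, called \emph{cells}, form a countable partition $\Pi_\delta$ of $M$ up to a null set. Give the cells independent uniform labels $U_C\in[0,1]$ and order them by their labels. With $S_C$ the union of the cells that precede $C$, set
\begin{equation}\label{eq:Phidelta}
\Delta_C(v)=v(S_C\cup C)-v(S_C),\qquad
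\Phi_\delta(v)(A)=\E\sum_{C\in\Pi_\delta}\Delta_C(v)\,\frac{\lambda(A\cap C)}{\lambda(C)}.
\end{equation}
This is the usual permutation formula for SHAP, with the cells as features.

\begin{proposition}\label{prop:rate}
Let $d=1$ and $g\in\Diff(M)$. There is a constant $K_g$ such that, for all $\delta\in(0,1)$, all $v\in\MC L^m$ and all intervals $A$,
\[
|\Phi_\delta(gv)(gA)-\Phi_\delta(v)(A)|\le K_g\,\delta\,\|v\|_\Delta.
\]
\end{proposition}

\begin{proof}[Proof sketch of Theorem \ref{thm:main} and Proposition \ref{prop:rate}]
The measure $\Lambda$ is infinite, but a diffeomorphism changes it only by a finite measure. Hence $\Pi_\delta$ and its image can be coupled to coincide with probability $1-O(\delta)$. The cells also become short as $\delta\to0$. This gives the proposition, and a limit gives (a).

For (b), we find a game in which the axioms assign $1/6$ to a certain ball. We then write the same game as a finite sum $\sum_j(u_j-g_ju_j)$, where each $g_j$ fixes the ball, so that the axioms also assign $0$ to it. The only possible obstruction to this decomposition is an invariant mean on coalitions. Such a mean would yield a nonzero finite measure on directions that is invariant under all shears, and there is none. See Appendices \ref{app:A} and \ref{app:B}.
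\end{proof}

\subsection{Dynamic SHAP values}

Time has a direction, so the natural group for temporal models is the group $\Diff_+(M)$ of time warps. For $t,p,q\in[0,1]$, define the mask
\[
h_{t,p,q}=p\,\mathbf 1_{[0,t)}+q\,\mathbf 1_{[t,1]}.
\]

\begin{definition}
A probability measure $\kappa$ on $[0,1]^2$ is \textbf{admissible} if, for every bounded Borel function $\psi$ on $[0,1]$,
\begin{equation}\label{eq:adm}
\int\!\!\int_0^1\psi\big((1-s)p+sq\big)\,ds\,d\kappa(p,q)=\int_0^1\psi(s)\,ds.
\end{equation}
\end{definition}

\begin{theorem}[Classification of dynamic SHAP values]\label{thm:class}\leavevmode
\begin{itemize}
\item[(a)] Let $M=[0,1]$. The formula
\begin{equation}\label{eq:kappa}
\Phi^\kappa(v)(A)=\int_A\int Dv(t,h_{t,p,q})\,d\kappa(p,q)\,dt
\end{equation}
defines a bijection from admissible measures onto positive $\Diff_+(M)$-Shapley operators on $\MC S^1$. Each $\Phi^\kappa$ extends to a positive $\Diff_+(M)$-Shapley operator on $\MC L^1$ satisfying \eqref{eq:stable}.
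\item[(b)] Let $M=\T$. The only positive $\Diff_+(M)$-Shapley operator on $\MC S^1$ is \eqref{eq:diag}.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Consider a product of averages over disjoint time windows. By symmetry, the share of a window depends only on the numbers of windows before and after it. Positivity makes these shares the moments of a measure $\kappa$, and efficiency becomes \eqref{eq:adm}. Such products determine the operator. Conversely, we reveal the cells of $\Pi_\delta$ in finitely many forward or backward sweeps. A duality argument shows that mixtures of these schedules approximate every admissible $\kappa$. See Appendix \ref{app:A}.
\end{proof}

\begin{corollary}[Several outputs]\label{cor:outputs}
Let $M=[0,1]$. The positive $\Diff_+(M)$-Shapley operators on $\MC S^m$ are exactly the maps
\[
v\mapsto\big(\Phi^{\kappa_1}(v^1),\dots,\Phi^{\kappa_m}(v^m)\big)
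\]
with $\kappa_1,\dots,\kappa_m$ admissible. For $m\ge2$, there are non-positive $\Diff_+(M)$-Shapley operators on $\MC L^m$ that couple different outputs.
\end{corollary}

\begin{proof}
Let $\Phi$ be positive and let $u$ be a monotone scalar game. For $l\ne k$, the $l$-th coordinate of $\Phi(ue_k)$ is nonnegative and has total mass zero, so it vanishes. Every scalar game $u$ is the difference of the monotone games $u+\|u\|_\Delta\lambda$ and $\|u\|_\Delta\lambda$. Hence $\Phi$ acts on each output separately, and Theorem \ref{thm:class} applies.

For the second claim, let $\Psi$ and $\Psi'$ be extensions of $\Phi^\kappa$ and $\Phi^{\kappa'}$, with $\kappa\ne\kappa'$, applied to each output. For any $m\times m$ matrix $W$, the operator $\Psi+W(\Psi'-\Psi)$ satisfies the four axioms. It couples outputs whenever $W$ is not diagonal.
\end{proof}

\subsection{On the choice of symmetry group}

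Axiom (ii) is symmetry in the sense of relabelling, as in \cite{Sh,AS}. Aumann and Shapley impose it for all Borel bijections. We impose it only for maps that respect the smooth structure of the domain. This weaker requirement makes Theorem \ref{thm:main}(b) stronger, and it allows the rules of Theorem \ref{thm:class} to distinguish past from future.

Some large groups remain possible for images. On $[0,1]^d$, consider the separable warps $(t_1,\dots,t_d)\mapsto(g_1(t_1),\dots,g_d(t_d))$. The proof of Theorem \ref{thm:main}(a) applies to this group, with a product of $d$ independent copies of $\Pi_\delta$ and with boxes in place of intervals.

\section{Application to recurrent models}\label{sec:examples}

Consider the continuous-time recurrent network
\[
\dot y(t)=\sigma(y(t),x(t)),\qquad y(0)=y_0,\qquad f(x)=R(y(1)).
\]
Assume that $\sigma$ and $\partial_y\sigma$ are bounded and continuous and that $R$ is $C^1$. Fix an input $x$ and a baseline $x^0$, and define the game by \eqref{eq:vf} with $X=x^0$. It extends to masks through the relaxed system
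\[
\dot y_h=h\,\sigma(y_h,x)+(1-h)\,\sigma(y_h,x^0).
\]
Let $Z_h(1,t)$ be the transition matrix of the linearization along $y_h$. The system is affine in $h$, so $y_h$ and $Z_h$ depend continuously on $h\in\MC H$. The game is therefore smooth, with
\[
Dv(t,h)=R'(y_h(1))\,Z_h(1,t)\,\big[\sigma(y_h(t),x(t))-\sigma(y_h(t),x^0(t))\big].
\]
The factor before the bracket is the adjoint state. By Theorem \ref{thm:class}, every positive dynamic SHAP value of this model is thus an average of differences of Pontryagin Hamiltonians. The average is taken over relaxed controls that switch at most once, at the time being explained.

The table lists four admissible measures. Its last column shows how each divides the product of two window averages. The earlier window receives $\int q\,d\kappa$ and the later one $\int p\,d\kappa$.

\begin{center}
\medskip
\begin{tabular}{|l|c|c|}\hline
Rule & $\kappa$ & Earlier, later\\ \hline
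Aumann--Shapley & uniform on $\{p=q\}$ & $1/2,\ 1/2$\\
Chronological & Dirac mass at $(1,0)$ & $0,\ 1$\\
Reverse chronological & Dirac mass at $(0,1)$ & $1,\ 0$\\
Two forward sweeps & uniform on $\{(1/2,0),(1,1/2)\}$ & $1/4,\ 3/4$\\ \hline
\end{tabular}
\medskip
\end{center}

\section{Conclusions and open problems}\label{sec:conclusion}

For time signals, SHAP can be made independent of the clock for all Lipschitz predictors, and on smooth models the remaining freedom is the single measure $\kappa$. For images, every efficient, additive rule on Lipschitz predictors that respects dummies must depend on some geometric structure beyond area.

These results have limits. The exact operators on $\MC L^m$ are limits along an ultrafilter, and we claim no uniqueness outside $\MC S^m$. The games used in Theorem \ref{thm:main}(b) come from a duality argument and are not explicit. Finally, games defined by conditional rather than interventional expectations are covered only when they are Lipschitz. Three questions remain.
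\begin{itemize}
\item[1.] \textbf{Rough clocks.} Does Theorem \ref{thm:main}(a) hold for all $C^1$ diffeomorphisms, or for all bi-Lipschitz maps?
\item[2.] \textbf{Intermediate geometries.} Which groups of image transformations admit a Shapley operator? The conformal and projective groups are natural cases.
\item[3.] \textbf{Computation.} For which predictors does $\Phi_\delta(v)$ converge, and how many evaluations are needed to approximate the limit?
\end{itemize}

\appendix

\section{Proof of the main results in dimension one}\label{app:A}

Throughout this appendix, $M$ is $[0,1]$ or $\T$. The constructions act on each output separately, so we take $m=1$. We write $\ell_\delta$ for the largest length of a cell of $\Pi_\delta$, and $P_\delta$ for the contraction of $L^1(M)$ that averages over each cell. For measurability, the cells are enumerated by the first rational they contain.

\subsection{The random segmentation}

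\begin{lemma}\label{lem:cut}\leavevmode
\begin{itemize}
\item[(i)] Almost surely, $\lambda(O_\delta)=1$.
\item[(ii)] The cell containing a given interior point has expected length at most $8\delta$.
\item[(iii)] As $\delta\to0$, we have $\ell_\delta\to0$ in probability and $\E\|P_\delta\varphi-\varphi\|_1\to0$ for each $\varphi\in L^1(M)$.
\item[(iv)] For each $g\in\Diff(M)$, there is $c_g<\infty$ such that the laws of $g\Pi_\delta$ and $\Pi_\delta$ can be coupled to agree with probability at least $1-c_g\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The arcs containing an interior point have infinite $\Lambda$-measure, because $\int dr/r$ diverges at $0$. So that point is almost surely covered, and Fubini's theorem applies.

(ii) Let $J$ be a closed interval of length $r\le1/2$. We first show that
\begin{equation}\label{eq:cover}
\Prob(J\subset O_\delta)\le\delta\big(2+\log(1/r)\big).
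\end{equation}
Let $O^\eta$ be the union of the arcs longer than $\eta>0$, and put
\[
W=\int_J\frac{\mathbf 1\{t\notin O^\eta\}}{\Prob(t\notin O^\eta)}\,dt,\qquad\text{so that }\E W=r.
\]
The arcs containing two points $s,t\in J$ have $\Lambda$-measure at most $\int_{|s-t|}^1 z\cdot z^{-2}\,dz=-\log|s-t|$. Consequently
\[
\Prob(s,t\notin O^\eta)\le|s-t|^{-\delta}\,\Prob(s\notin O^\eta)\,\Prob(t\notin O^\eta),
\qquad
\E W^2\le\frac{r^{2-\delta}}{(1-\delta)(1-\delta/2)}.
\]
By the Cauchy--Schwarz inequality,
\[
\Prob(J\not\subset O^\eta)\ge\Prob(W>0)\ge r^\delta(1-\delta)(1-\delta/2)\ge1-\delta\big(2+\log(1/r)\big).
\]
Since $J$ is compact, $J\subset O_\delta$ implies $J\subset O^\eta$ for all small $\eta$. This proves \eqref{eq:cover}.

If the cell containing $t$ is longer than $u$, then $O_\delta$ contains $[t-u/2,t]$ or $[t,t+u/2]$. The expected length is therefore at most $2\delta\int_0^1(2+\log(2/u))\,du\le8\delta$.

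(iii) If $\ell_\delta>2/n$, then $O_\delta$ contains some interval $[i/n,(i+1)/n]$. By \eqref{eq:cover}, this has probability at most $n\delta(2+\log n)$, which proves the first claim. The second follows for continuous $\varphi$, and then for all $\varphi$ by density.

(iv) Reflection preserves $\Lambda$, so we may assume that $g$ is increasing. If $M=\T$, we lift $g$ to $\R$. In terms of the endpoints $a<b$ of an arc, $\Lambda=(b-a)^{-2}da\,db$. Its pullback by $g$ has density
\[
\frac{g'(a)\,g'(b)\,(b-a)^2}{(g(b)-g(a))^2}
\]
with respect to $\Lambda$. This function extends smoothly across $a=b$, is symmetric in $(a,b)$, and equals $1$ on the diagonal. It is therefore $1+O((b-a)^2)$. It follows that $g_*\Lambda-\Lambda$ has finite total variation, say $c_g$.

Take a Poisson process with intensity $\delta\min(\Lambda,g_*\Lambda)$. Complete it in two ways, by independent processes, to reach the intensities $\delta\Lambda$ and $\delta g_*\Lambda$. Both added processes are empty with probability $e^{-c_g\delta}\ge1-c_g\delta$. Finally, $g$ maps the components of an open set to the components of its image.
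\end{proof}

\subsection{Construction of the operators}

We use two kinds of \emph{schedule} for ordering the cells. Each attaches to every cell $C$ a pair $(p,q)$ determined by its label $U_C$.
\begin{itemize}
\item The \emph{uniform schedule} orders the cells by their labels. Here $(p,q)=(U_C,U_C)$.
\item A \emph{sweep schedule}, defined for $M=[0,1]$, consists of levels $0=\tau_0<\dots<\tau_n=1$ and a direction for each stage $i\in\{1,\dots,n\}$. A cell belongs to stage $i$ if $U_C\in(\tau_{i-1},\tau_i]$, and cells are ordered first by stage. Within a forward stage they are ordered from left to right, and $(p,q)=(\tau_i,\tau_{i-1})$. Within a backward stage they are ordered from right to left, and $(p,q)=(\tau_{i-1},\tau_i)$.
\end{itemize}
In both cases, given $\Pi_\delta$ and $U_C$, the other cells precede $C$ independently. Those to its left do so with probability $p$, and those to its right with probability $q$. The law of $(p,q)$ does not depend on $\Pi_\delta$, and we call it the \emph{law of the schedule}. On the circle only $p=q$ occurs, and $h_{t,p,p}$ means the constant $p$. For any schedule, define $\Phi_\delta$ by \eqref{eq:Phidelta}.

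\begin{lemma}\label{lem:construct}
Fix a schedule with law $\kappa$. Let $G=\Diff(M)$ for the uniform schedule and $G=\Diff_+(M)$ for a sweep schedule. Then the estimate of Proposition \ref{prop:rate} holds for all $g\in G$. Moreover, the limit of $\Phi_{1/n}(v)(A)$ along a fixed nonprincipal ultrafilter defines a positive $G$-Shapley operator $\Phi$ on $\MC L^1$. It satisfies \eqref{eq:stable}, and it is given by \eqref{eq:kappa} on $\MC S^1$.
\end{lemma}

\begin{proof}
Write $L=\|v\|_\Delta$.

\smallskip\noindent\textit{Step 1: additivity, positivity and efficiency.}
Since $|\Delta_C(v)|\le L\lambda(C)$, the operator $\Phi_\delta$ is well defined and satisfies \eqref{eq:stable}. It is clearly linear and positive. Given finitely many cells $C_1,\dots,C_k$ in increasing order, telescope $v$ along the chain
\[
\varnothing\subset S_{C_1}\subset S_{C_1}\cup C_1\subset S_{C_2}\subset\dots\subset S_{C_k}\cup C_k\subset M.
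\]
This gives $|v(M)-\sum_i\Delta_{C_i}(v)|\le L\big(1-\sum_i\lambda(C_i)\big)$. Letting the family exhaust $\Pi_\delta$ proves efficiency. All these properties pass to $\Phi$. By \eqref{eq:stable}, $\Phi(v)$ is countably additive.

\smallskip\noindent\textit{Step 2: symmetry.}
For an interval $A$ and a partition $\Pi$, let $\Psi(v,\Pi,A)$ be the expectation of $\sum_{C\subset A}\Delta_C(v)$ over the labels. Then $|\Psi|\le L$, and for $g\in G$,
\[
\Psi(gv,g\Pi,gA)=\Psi(v,\Pi,A).
\]
A cell that meets both $A$ and its complement contains an endpoint of $A$. By Lemma \ref{lem:cut}(ii),
\[
|\Phi_\delta(v)(A)-\E\Psi(v,\Pi_\delta,A)|\le16\delta L,
\]
and the same holds for $gv$ and $gA$, with $\|gv\|_\Delta$ in place of $L$. By Lemma \ref{lem:cut}(iv),
\[
|\E\Psi(gv,g\Pi_\delta,gA)-\E\Psi(gv,\Pi_\delta,gA)|\le2c_g\delta\|gv\|_\Delta.
\]
Since $\|gv\|_\Delta\le\|(g^{-1})'\|_\infty L$, the estimate of Proposition \ref{prop:rate} follows. In the limit, the measures $A\mapsto\Phi(gv)(gA)$ and $\Phi(v)$ agree on intervals, hence on all Borel sets.

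\smallskip\noindent\textit{Step 3: dummy.}
If $N$ is as in axiom (iii), then $|\Delta_C(v)|\le L\lambda(C\setminus N)$. Therefore
\[
|\Phi_\delta(v)(N)|\le L\,\E\sum_C\frac{\lambda(C\setminus N)\lambda(C\cap N)}{\lambda(C)}
=\frac L2\,\E\|P_\delta\mathbf 1_N-\mathbf 1_N\|_1\longrightarrow0.
\]

\smallskip\noindent\textit{Step 4: smooth games.}
Fix an interior point $t$. Let $C$ be its cell and $(p,q)$ the pair attached to $C$. Let $\rho\in L^\infty(M)$. Given $\Pi_\delta$ and $U_C$, the integral $\int_{S_C}\rho$ is a sum of independent terms. Its variance is at most $\|\rho\|_\infty^2\ell_\delta$, and its mean is within $\|\rho\|_\infty\ell_\delta$ of $\int\rho\,h_{t,p,q}$.

Countably many such $\rho$ define a metric for $\MC H$. In this metric, the distance from $\mathbf 1_{S_C}+s\mathbf 1_C$ to $h_{t,p,q}$ thus tends to zero in probability, uniformly in $s\in[0,1]$. Set
\[
\varphi_\delta(t)=\E\Big[\int_0^1Dv(t,\mathbf 1_{S_C}+s\mathbf 1_C)\,ds\,\Big|\,\Pi_\delta\Big],
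\qquad
\varphi(t)=\int Dv(t,h_{t,p,q})\,d\kappa.
\]
The function $Dv(t,\cdot)$ is bounded and uniformly continuous, so $\E|\varphi_\delta(t)-\varphi(t)|\to0$. By dominated convergence, $\E\|\varphi_\delta-\varphi\|_1\to0$. By \eqref{eq:smooth}, every cell satisfies $\E[\Delta_C(v)\mid\Pi_\delta]=\int_C\varphi_\delta$. Lemma \ref{lem:cut}(iii) now gives
\[
\Phi_\delta(v)(A)=\E\int_AP_\delta\varphi_\delta\longrightarrow\int_A\varphi.\qedhere
\]
\end{proof}

For the uniform schedule, Lemma \ref{lem:construct} proves Theorem \ref{thm:main}(a) and Proposition \ref{prop:rate}.

\subsection{The classification}

We need two more lemmas, one for existence and one for uniqueness.

\begin{lemma}\label{lem:hull}
Every admissible measure is a weak limit of convex combinations of laws of sweep schedules.
\end{lemma}

\begin{proof}
Let $\kappa$ be admissible and let $\psi$ be a Lipschitz function on $[0,1]^2$. Put $\bar\psi(p,q)=\max\{\psi(p,q),\psi(q,p)\}$. Define $V(0)=0$ and
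\[
V(\tau)=\sup\Big\{\sum_i(\tau_i-\tau_{i-1})\,\bar\psi(\tau_{i-1},\tau_i):0=\tau_0<\dots<\tau_n=\tau\Big\}.
\]
Then $V(1)$ is the supremum of the integrals of $\psi$ against laws of sweep schedules. For $p<q$,
\[
(q-p)\,\bar\psi(p,q)\le V(q)-V(p)\le(\|\psi\|_\infty+\Lip\psi)(q-p).
\]
The first inequality follows by appending one stage, and the second by cutting a subdivision of $[0,q]$ at $p$. Hence $V$ is Lipschitz, and $V'(p)\ge\psi(p,p)$ wherever the derivative exists. Set $V'(p)=\psi(p,p)$ at the remaining points. Then
\[
\psi(p,q)\le\int_0^1V'\big((1-s)p+sq\big)\,ds\quad\text{for all }(p,q)\in[0,1]^2.
\]
By \eqref{eq:adm}, $\int\psi\,d\kappa\le\int_0^1V'=V(1)$. Lipschitz functions are dense in $C([0,1]^2)$, so the Hahn--Banach separation theorem gives the claim.
\end{proof}

For a coalition $A$, write $\lambda_A(S)=\lambda(S\cap A)$. A \emph{window} is a closed interval $J$ of positive length in the interior of $M$, and $\mu_J=\lambda_J/\lambda(J)$. A \emph{window game} is a product $u=\mu_{J_1}\cdots\mu_{J_n}$ over pairwise disjoint windows.

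\begin{lemma}\label{lem:determine}
Let $\Phi$ be a positive operator on $\MC S^1$ satisfying efficiency, dummy and additivity. Then $\Phi(\nu)=\nu$ for every measure $\nu$ with bounded density. Moreover, $\Phi$ is determined by the numbers $\Phi(u)(J_i)$, where $u=\mu_{J_1}\cdots\mu_{J_n}$ ranges over window games.
\end{lemma}

\begin{proof}
Split $\nu$ into its restrictions to $A$ and to $M\setminus A$. Dummy and efficiency then give $\Phi(\nu)(A)=\nu(A)$.

Define the seminorm $[v]$ as the infimum of $\nu(M)$ over the measures $\nu$ with bounded density such that $\nu\pm v$ are both monotone. Positivity gives $|\Phi(v)(A)|\le[v]$, and \eqref{eq:smooth} gives
\begin{equation}\label{eq:semi}
[v]\le\int_M\sup_h|Dv(t,h)|\,dt,\qquad
[\lambda_{A_1}\cdots\lambda_{A_n}]\le n\prod_i\lambda(A_i).
\end{equation}

We claim that window games span a dense subspace for this seminorm. Let $E_k$ be the operator that averages over $k$ equal intervals, and put $v_k(h)=v(E_kh)$. Then $Dv_k(\cdot,h)=E_k\big(Dv(\cdot,E_kh)\big)$. View $Dv$ as a bounded measurable map from $M$ to the separable space $C(\MC H)$. By \eqref{eq:semi},
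\[
[v-v_k]\le\|Dv-E_kDv\|_{L^1(M;C(\MC H))}+\int_M\sup_h|Dv(t,h)-Dv(t,E_kh)|\,dt.
\]
The first term tends to zero, because continuous maps are dense in $L^1(M;C(\MC H))$. The second does too, because $E_kh\to h$ in $\MC H$ uniformly in $h$.

Each $v_k$ is a $C^1$ function of $k$ interval averages. Bernstein polynomials approximate it in $C^1$, so it suffices to treat a product of $n$ measures $\lambda_I$, with each $I$ a grid interval. Subdivide the grid into pieces of length $\varepsilon$ and expand the product. There are $O(\varepsilon^{1-n})$ terms with a repeated piece, and by \eqref{eq:semi} their total seminorm is $O(\varepsilon)$. In the other terms, shrink the pieces slightly to disjoint windows. By \eqref{eq:semi}, the error is arbitrarily small. This proves the claim.

It remains to determine the measure $\Phi(u)$ for a window game $u$. It vanishes outside the windows. Let $J\subset J_i$ be a window, and let $u'$ be obtained from $u$ by replacing $J_i$ with $J$. Then $J$ is a dummy for $u-\mu_{J_i}(J)u'$, so $\Phi(u)(J)=\mu_{J_i}(J)\,\Phi(u')(J)$. Positivity also gives $|\Phi(u)(A)|\le\|u\|_\Delta\lambda(A)$, so these values determine $\Phi(u)$.
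\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\textbf{Existence.} Let $\kappa$ be admissible, and take $\kappa_n\to\kappa$ as in Lemma \ref{lem:hull}. Convex combinations of the operators of Lemma \ref{lem:construct} give positive $\Diff_+$-Shapley operators on $\MC L^1$ that satisfy \eqref{eq:stable} and restrict to $\Phi^{\kappa_n}$. Their limit along an ultrafilter is again a positive $\Diff_+$-Shapley operator satisfying \eqref{eq:stable}. It restricts to $\Phi^\kappa$, because $(p,q)\mapsto\int_ADv(t,h_{t,p,q})\,dt$ is continuous.

\smallskip\noindent\textbf{Uniqueness on the interval.} Let $\Phi$ be a positive $\Diff_+$-Shapley operator on $\MC S^1$. Any two families of $n$ disjoint windows are related by an increasing diffeomorphism that is affine on each window. Hence the share of a window in a window game depends only on the numbers $a$ and $b$ of windows before and after it. Call this share $w_{a,b}$. Efficiency and dummy give
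\begin{equation}\label{eq:sum}
\sum_{a+b=n-1}w_{a,b}=1\qquad(n\ge1).
\end{equation}

Consider a game $u=\mu_JP$, where $P$ is a product over further disjoint windows $J'$. To the left of $J$, it has $a$ factors $\mu_{J'}$ and $k$ factors $1-\mu_{J'}$. To the right, it has $b$ factors $\mu_{J'}$ and $l$ factors $1-\mu_{J'}$. Since $P\ge0$, the game $u+\|u\|_\Delta\lambda_{M\setminus J}$ is monotone. Therefore $\Phi(u)(J)\ge0$, which reads
\[
\sum_{i=0}^k\sum_{j=0}^l(-1)^{i+j}\binom ki\binom lj\,w_{a+i,b+j}\ge0\qquad(a,b,k,l\ge0).
\]
By the two-dimensional Hausdorff moment theorem \cite{HS}, these inequalities hold if and only if $w_{a,b}=\int p^aq^b\,d\kappa$ for a finite positive measure $\kappa$ on $[0,1]^2$, which is then unique. Now
\[
\sum_{a+b=n-1}p^aq^b=\int_0^1n\big((1-s)p+sq\big)^{n-1}ds.
\]
So \eqref{eq:sum} gives \eqref{eq:adm} for polynomials $\psi$, and hence for all bounded Borel $\psi$. Thus $\kappa$ is admissible.

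By \eqref{eq:kappa}, the operator $\Phi^\kappa$ also has shares $\int p^aq^b\,d\kappa$. Lemma \ref{lem:determine} gives $\Phi=\Phi^\kappa$. The shares determine $\kappa$, so the correspondence is injective.

\smallskip\noindent\textbf{Uniqueness on the circle.} Any $n$ disjoint windows can be permuted cyclically by an orientation-preserving diffeomorphism that is affine on each. Each window therefore has share $1/n$. By Lemma \ref{lem:determine} there is at most one operator, and Theorem \ref{thm:main}(a) provides \eqref{eq:diag}.
\end{proof}

\section{The role of shears in higher dimension}\label{app:B}

We prove Theorem \ref{thm:main}(b). Near an interior point there are coordinates in which $\lambda$ is Lebesgue measure: replace the first coordinate by a primitive of the density in that variable. After shrinking $\Omega$, we may thus assume that it is an open ball in $\R^d$, with $d\ge2$.

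\subsection{Local affine maps and coboundaries}

\begin{lemma}\label{lem:extend}
Let $(\gamma_s)$ be the flow of an affine divergence-free vector field on $\R^d$. Let $K$ be compact, and let $O$ be an open set containing $K'=\bigcup_{0\le s\le1}\gamma_s(K)$. Then some volume-preserving diffeomorphism with compact support in $O$ agrees with $\gamma_1$ on $K$.
\end{lemma}

\begin{proof}
By the Poincar\'e lemma, the field has components $\sum_j\partial_jF_{ij}$ for a smooth antisymmetric matrix field $F$. Multiply $F$ by a cutoff that is compactly supported in $O$ and equals $1$ near $K'$. The resulting field is still divergence-free, and its time-one map has the required properties.
\end{proof}

Let a group $G$ act by isometries on a bounded metric space $Y$, and write $(gu)(y)=u(g^{-1}y)$. An \emph{invariant mean} is a positive linear functional $\mathfrak m$ on the real Lipschitz functions on $Y$, with $\mathfrak m(1)=1$ and $\mathfrak m(gu)=\mathfrak m(u)$.

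\begin{lemma}\label{lem:cob}
If there is no invariant mean, then every Lipschitz function on $Y$ is a finite sum $\sum_j(u_j-g_ju_j)$, with $u_j$ Lipschitz and $g_j\in G$.
\end{lemma}

\begin{proof}
Let $\MC V$ be the linear space of such sums. Suppose that $\sup u\ge0$ for all $u\in\MC V$. The Hahn--Banach theorem then extends the zero functional on $\MC V$ to a functional dominated by $\sup$, and this is an invariant mean.

Hence there are Lipschitz functions $z_j$ and elements $g_j$ with $\sum_j(z_j-g_jz_j)\ge1$. Adding constants, we may assume that $z_j\ge0$. Put
\[
Z=\sum_jz_j\ge1,\qquad a_j=\frac{g_jz_j}{Z}\ge0,\qquad Qu=\sum_ja_j\,(g_ju).
\]
Then $\sum_ja_j\le\beta:=1-1/\|Z\|_\infty<1$. Since the $g_j$ are isometries,
\[
\|Qu\|_\infty\le\beta\|u\|_\infty,\qquad
\Lip(Qu)\le\beta\Lip(u)+\|u\|_\infty\sum_j\Lip(a_j).
\]
For large $K$, the operator $Q$ is therefore a strict contraction in the complete norm $\Lip(u)+K\|u\|_\infty$. Given a Lipschitz function $w$, solve $u-Qu=w/Z$. Multiplying by $Z$ gives $w=\sum_j\big(z_ju-g_j(z_ju)\big)$.
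\end{proof}

\subsection{Absence of invariant means}

Fix an open ball $B$ with $\overline B\subset\Omega$, and a number $0<\alpha<\lambda(B)/2$. Let
\[
Y=\{S:\lambda(S\cap B)\ge\alpha,\ \lambda(B\setminus S)\ge\alpha\},
\]
taken modulo null sets, with distance $\lambda(S\triangle T)$. The group $G_B$ acts on $Y$ by isometries.

For $b\in C(\mathbb S^{d-1})$, extend $b$ to $\R^d\setminus\{0\}$ as a homogeneous function of degree zero, and let $b(D)$ be the corresponding Fourier multiplier. We use Tartar's first commutation lemma \cite{Ta}: \emph{for $\psi\in C_c(\R^d)$, the commutator of $b(D)$ with multiplication by $\psi$ is compact on $L^2(\R^d)$.}

\begin{lemma}\label{lem:mean}
The action of $G_B$ on $Y$ has no invariant mean.
\end{lemma}

\begin{proof}
Suppose that $\mathfrak m$ is one. Bounded uniformly continuous functions are uniform limits of Lipschitz functions, so $\mathfrak m$ extends to them, and then to complex-valued ones. Define
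\[
\xi_S=\Big(\mathbf 1_S-\frac{\lambda(S\cap B)}{\lambda(B)}\Big)\mathbf 1_B\in L^2(\R^d).
\]
We have $|\xi_S|\le\mathbf 1_B$ and $\|\xi_S-\xi_{S'}\|_2^2\le\lambda(S\triangle S')$. So
\[
\omega(T)=\mathfrak m\big(S\mapsto\langle T\xi_S,\xi_S\rangle\big)
\]
defines a bounded positive functional on the bounded operators $T$ of $L^2(\R^d)$. Let $U_g\xi=\xi\circ g^{-1}$. Since $\xi_{gS}=U_g\xi_S$,
\begin{equation}\label{eq:inv}
\omega(U_gTU_g^*)=\omega(T)\qquad(g\in G_B).
\end{equation}
We identify functions with multiplication operators. Since $\|\xi_S\|_2^2=\lambda(S\cap B)\lambda(B\setminus S)/\lambda(B)$,
\begin{equation}\label{eq:mass}
\omega(\mathbf 1_B)\ge\alpha^2/\lambda(B),\qquad 0\le\omega(\psi)\le\int_B\psi\quad\text{for bounded }\psi\ge0.
\end{equation}

\smallskip\noindent\textit{Step 1: $\omega$ vanishes on compact operators.}
The quadratic form $\psi\mapsto\mathfrak m(|\langle\psi,\xi_S\rangle|^2)$ defines a positive operator $\Gamma$ on $L^2(B)$. By Bessel's inequality its trace is at most $\lambda(B)$, so it has a kernel $c\in L^2(B\times B)$. Invariance of $\mathfrak m$ gives $c(gx,gy)=c(x,y)$ almost everywhere, for each $g\in G_B$.

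By Lemma \ref{lem:extend}, elements of $G_B$ realize independent small translations near any two distinct points. Hence the distributional gradient of $c$ vanishes off the diagonal. The complement of the diagonal in $B\times B$ is connected, so $c$ is constant. Since every $\xi_S$ has mean zero, $\Gamma\mathbf 1_B=0$, and therefore $\Gamma=0$. By the Cauchy--Schwarz inequality, $\omega$ vanishes on operators of rank one. By continuity, it vanishes on all compact operators.

\smallskip\noindent\textit{Step 2: a measure on directions.}
For $\psi\in C_c(B)$ and $b\in C(\mathbb S^{d-1})$, define the bilinear form $H(\psi,b)=\omega(\psi\,b(D))$. If $\psi,b\ge0$, then Step 1, the commutation lemma and \eqref{eq:mass} give
\begin{equation}\label{eq:H}
H(\psi,b)=\omega\big(\sqrt\psi\,b(D)\sqrt\psi\big),\qquad 0\le H(\psi,b)\le\|b\|_\infty\int\psi.
\end{equation}
Suppose that $g\in G_B$ agrees on the support of $\psi$ with an affine map $\gamma(x)=Lx+z$, where $\det L=1$. Then $U_g\sqrt\psi=U_\gamma\sqrt\psi$ as operators, and $U_\gamma b(D)U_\gamma^*=(b\circ L^\top)(D)$. By \eqref{eq:inv} and \eqref{eq:H},
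\begin{equation}\label{eq:Hinv}
H(\psi,b)=H(\psi\circ\gamma^{-1},\,b\circ L^\top).
\end{equation}

By \eqref{eq:H}, the functional $H(\cdot,b)$ has a bounded density on $B$. Applying \eqref{eq:Hinv} to small translations shows that this density is a constant, which we call $\nu(b)$. The functional $\nu$ is positive and linear, so it is a finite measure on $\mathbb S^{d-1}$. Letting $\psi$ increase to $\mathbf 1_B$ and using \eqref{eq:mass}, we get
\[
\nu(1)\,\lambda(B)=\omega(\mathbf 1_B)>0.
\]

\smallskip\noindent\textit{Step 3: shears.}
Fix $j$, choose $i\ne j$, and let $L=I+e_je_i^\top$. Consider the affine map with linear part $L$ that fixes the centre of $B$. By Lemma \ref{lem:extend}, it agrees near the centre with an element of $G_B$. So \eqref{eq:Hinv} gives $\nu(b)=\nu(b\circ L^\top)$ for all $b$.

Take $b_j(k)=k_j^2/\|k\|_2^2$. Since $(L^\top)^nk=k+nk_je_i$, the functions $b_j\circ(L^\top)^n$ tend to zero pointwise. By dominated convergence, $\nu(b_j)=0$. Summing over $j$ gives $\nu(1)=0$, which contradicts Step 2.
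\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that $\Phi$ is a $G_\Omega$-Shapley operator. By restricting to the games $ue_1$ and keeping the first coordinate, we may assume that $m=1$.

Choose two points in $B$ and a third in $\Omega\setminus\overline B$. Since $d\ge2$, any two of them can be exchanged inside $\Omega$ by moving one point at a time along segments that avoid the other points. Let $A_1,A_2\subset B$ and $A_3\subset\Omega\setminus\overline B$ be closed balls of a common small radius around these points. By Lemma \ref{lem:extend}, each transposition of the three balls is realized by an element of $G_\Omega$.

Let $\theta:[0,1]\to[0,1]$ be Lipschitz, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put $\theta_i(S)=\theta\big(\lambda(S\cap A_i)/\lambda(A_i)\big)$. Dummy, symmetry and efficiency give
\[
\Phi(\theta_1\theta_3)(A_3)=\tfrac12,\qquad\Phi(\theta_1\theta_2\theta_3)(A_3)=\tfrac13.
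\]
Hence the game $w=\theta_1(1-\theta_2)\theta_3$ satisfies $\Phi(w)(A_3)=1/6$.

Define $Y$ with $\alpha=\lambda(A_1)/6$. If $w(S)\ne0$, then $\lambda(S\cap B)\ge2\alpha$ and $\lambda(B\setminus S)\ge2\alpha$. So there is a Lipschitz function $\chi$ of $\lambda(S\cap B)$ that equals $1$ wherever $w\ne0$ and vanishes outside $Y$. It is invariant under $G_B$.

By Lemmas \ref{lem:cob} and \ref{lem:mean}, we have $w=\sum_j(u_j-g_ju_j)$ on $Y$, with $u_j$ Lipschitz and $g_j\in G_B$. Extend each $u_j$ to a Lipschitz function of all coalitions, and put $v_j=\chi u_j$. Then $v_j(\varnothing)=0$, so $v_j\in\MC L^1$, and
\[
w=\sum_j(v_j-g_jv_j)\quad\text{on all coalitions}.
\]
Every $g_j$ fixes $A_3$, so symmetry gives $\Phi(g_jv_j)(A_3)=\Phi(v_j)(A_3)$. By additivity, $\Phi(w)(A_3)=0$. This contradicts $\Phi(w)(A_3)=1/6$.
\end{proof}

\end{document}
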